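# THE PRICE OF NOISE IN DETERMINISTIC BLACK BOX CONVEX OPTIMIZATION: A QUARTIC LOWER BOUND AND AN OPTIMAL CONDITIONAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

A PREPRINT

**ABSTRACT**

We study deterministic minimization of a convex $G$-Lipschitz function over a $d$-dimensional ball of radius $R$, to accuracy $\varepsilon$, from values corrupted by noise of size at most $\Delta$. Let $S=d\min\{d,G^2R^2/\varepsilon^2\}$. With exact values, about $S$ evaluations are necessary and sufficient. We prove that for noise between the orders $\varepsilon/d^2$ and $\varepsilon/S$ the deterministic complexity is $\widetilde\Theta(S^2)$. Up to logarithms, $\varepsilon/S$ is the largest noise that a deterministic method with polynomially many evaluations can tolerate. In particular, at high accuracy the complexity is $\widetilde\Theta(d^4)$, even for smooth functions. At moderate accuracy it is the square of the randomized complexity under the same noise, and a conditional gradient method attains it.

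**Keywords** Zeroth-order methods · Bounded noise · Lower bounds · Derandomization · Frank-Wolfe algorithms

## 1 Introduction

A gradient-free method is judged by the number of values it uses and by the noise it tolerates in them. Bogdanov and Beznosikov [1] feed coordinate differences to the Frank-Wolfe method. For $L$-smooth functions on a set of diameter $D$, their JAGUAR approximation tolerates noise of order $\varepsilon^2/(dLD^2)$. A deterministic sweep over all coordinates tolerates the same amount. This level vanishes as $L$ grows, and the usual remedy is to smooth the function by random perturbations.

We ask what large noise costs when this remedy is not used. The answer is a quadratic loss. With $\kappa=GR/\varepsilon$, and omitting logarithms, the picture is as follows.

| | $\kappa\le\sqrt d$ | $\kappa\ge\sqrt d$ |
|---|---|---|
| Evaluations with exact values (known) | $d\kappa^2$ | $d^2$ |
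| Largest noise for deterministic polynomial-query methods | $\varepsilon/(d\kappa^2)$ | $\varepsilon/d^2$ |
| **Deterministic evaluations at that noise** | $d^2\kappa^4$ | $d^4$ |

The main contribution is the lower bound in the last row. It holds for all deterministic methods, with no restriction on query points, memory or arithmetic.

## 2 Related work

**Exact values.** Protasov [3] gave a deterministic method with $\widetilde{\mathcal O}(d^2)$ evaluations, and Kerger [4] proved a matching lower bound. Zhang et al. [5] proved the bound $\widetilde\Omega(S)$ for randomized methods. Dorn et al. [6] treat smooth functions. We know of no published lower bound above $\widetilde\Omega(S)$ at a noise level that deterministic polynomial-query methods can tolerate.

**Bounded noise.** For randomized methods the admissible noise is $\max\{\varepsilon/(\kappa\sqrt d),\varepsilon/d\}$ up to logarithms [9, 10]; see also [11]. Randomized smoothing uses $\mathcal O(d\kappa^2)$ values at noise of order $\varepsilon/(\kappa\sqrt d)$ [8]. Lee, Sidford and Vempala [7] obtain $\widetilde{\mathcal O}(d^2)$ values at inverse polynomial noise, also with randomization. Deterministic methods that tolerate inverse polynomial noise go back to Nemirovski and Yudin [2].

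**Borrowed ideas.** Our resisting oracle answers with the highest of several bids and trims small caps from sets of slopes, as in [4]. The new ingredients are the renewal of these sets and the hidden tilts that accumulate along the renewals. Proposition 1 adapts the hidden-direction arguments of [9, 12].

Algorithm 1 discretizes the classical device of touching a function by a paraboloid. The outer loop of Algorithm 2 is a variant of the method of Asgari and Neely [13]. Algorithm 3 combines cuts obtained from values [2] with inscribed ellipsoids [14].

## 3 Main results

### 3.1 Setting and complexity

The problem is
$$\min_{x\in Q} f(x). \tag{1}$$
The oracle returns $f_\delta(x)=f(x)+\delta(x)$ at any $x\in\mathbb R^d$. Norms are Euclidean, and $B(R)$ is the ball of radius $R$ about the origin.

**Assumption 1 (Convex and Lipschitz).** *The function $f:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.*

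**Assumption 2 (Bounded noise).** *$|\delta(x)|\le\Delta$ for all $x$.*

**Assumption 3 (Domain).** *$Q$ is convex and compact, with diameter at most $D$, and $\varepsilon\le GD$.*

For $Q=B(R)$, let $\mathcal N$ be the least worst-case number of oracle calls with which a deterministic method always finds $\hat x\in Q$ such that $f(\hat x)-\min_Qf\le\varepsilon$. By scaling, $\mathcal N$ depends only on $d$, $\kappa=GR/\varepsilon$ and $\Delta/\varepsilon$. It is nondecreasing in the last two. Put $S=d\min\{d,\kappa^2\}$.

**Theorem 1 (Deterministic complexity).** *There is an absolute constant $C$ such that, for all sufficiently large $d$, all $\kappa\ge\ln^Cd$ and*
$$10^{-5}\,\frac{\varepsilon}{d^2}\le\Delta\le10^{-5}\,\frac{\varepsilon}{S},$$
*we have*
$$\frac{S^2}{\ln^Cd}\le\mathcal N\le CS^2\ln d\,\ln^2\kappa .$$

This is the combination of Theorems 2, 3 and 4 below. For $\kappa\le\sqrt d$, the randomized complexity at these noise levels is $\widetilde\Theta(S)$ by [5, 8].

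### 3.2 Gradient approximation and conditional gradient. Moderate accuracy

Like JAGUAR, our approximation keeps a vector $h$ and changes one coordinate of it at a time. Here the query point moves together with $h$.

> **Algorithm 1** Gradient approximation
>
> 1: **Input:** $x\in\mathbb R^d$ and $\gamma,\eta>0$
> 2: Define $\psi(h)=f_\delta(x+\gamma h)-\frac\gamma2\|h\|^2$ and set $h=0$
> 3: While some $h'\in\{h\pm\eta e_i\}_{i=1}^d$ has $\psi(h')>\psi(h)+\gamma\eta^2$, set $h=h'$
> 4: **Output:** $h$

**Lemma 1.** *Let Assumptions 1 and 2 hold, $\eta\le G$ and $\Delta\le\gamma\eta^2/4$. Algorithm 1 uses $\mathcal O(dG^2/\eta^2)$ values. Its output satisfies $\|h\|\le3G$ and, for all $y$,*
$$f(y)\ge f(x)+\langle h,y-x\rangle-2\eta\sqrt d\,\|y-x\|-6G^2\gamma .$$

Below, $\Pi$ is the projection onto a ball. The set $Q$ is accessed only by linear minimization.

> **Algorithm 2** Conditional gradient via Algorithm 1
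>
> 1: **Input:** $y^1\in Q$, $z^1=0$, $T=\lceil144G^2D^2/\varepsilon^2\rceil$, $\gamma=\frac{\varepsilon}{24G^2}$, $\eta=\frac{\varepsilon}{16D\sqrt d}$
> 2: **for** $k=1,\dots,T$ **do**
> 3: $\quad h^k=$ output of Algorithm 1 at $y^k$
> 4: $\quad s^k\in\arg\min_{s\in Q}\langle z^k,s\rangle$
> 5: $\quad y^{k+1}=\Pi_{y^1+B(D)}\big(y^k-\frac{D}{4G\sqrt T}(h^k-z^k)\big)$
> 6: $\quad z^{k+1}=\Pi_{B(G)}\big(z^k+\frac{G}{2D\sqrt T}(s^k-y^k)\big)$
> 7: **Output:** $\frac1T\sum_k s^k$

**Theorem 2 (Upper bound. Moderate accuracy).** *Let Assumptions 1–3 hold and $\Delta\le\varepsilon^3/(24576\,dG^2D^2)$. Algorithm 2 solves (1) to accuracy $\varepsilon$ with $\mathcal O(d^2G^4D^4/\varepsilon^4)$ values and $\mathcal O(G^2D^2/\varepsilon^2)$ linear minimizations.*

Both statements are proved in Appendix B.

### 3.3 Cuts from local search. High accuracy

A convex body is in *John position* if its inscribed ellipsoid of largest volume is $B(1)$.

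> **Algorithm 3** Inscribed ellipsoids with local search
>
> 1: **Input:** $P=Q$, $\gamma=1/(48d)$
> 2: **repeat** $\lfloor100d\ln(4GD/\varepsilon)\rfloor+1$ times:
> 3: $\quad$ Choose affine coordinates that put $P$ in John position, and take the vectors $b_i$ of Lemma 4
> 4: $\quad$ Let $p$ be the one of $\pm e_1/4$ with the larger value of $f_\delta$
> 5: $\quad$ Put $n=4p$, $\ t_i=b_i-\langle b_i,n\rangle n$, $\ M=f_\delta(p)-f_\delta(0)+\varepsilon/4$
> 6: $\quad$ If some $p'=\frac14\big(\sqrt{1-\gamma^2\|t_i\|^2}\,n\pm\gamma t_i\big)$ has $f_\delta(p')>f_\delta(p)+\gamma^2M$, set $p=p'$ and go to 5
> 7: $\quad$ Record $p$ and replace $P$ by $P\cap\{x:\langle n,x\rangle\le1/2\}$
> 8: **Output:** the recorded point with the least value of $f_\delta$

**Theorem 3 (Upper bound. High accuracy).** *Let Assumptions 1–3 hold, $d\ge2$, $\operatorname{int}Q\ne\emptyset$ and $\Delta\le\varepsilon/(36864\,d^2)$. Algorithm 3 solves (1) to accuracy $\varepsilon$ with $\mathcal O\big(d^4\ln d\,\ln^2(4GD/\varepsilon)\big)$ values, all taken in $Q$.*

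The proof is in Appendix B. Only oracle calls are counted here.

### 3.4 Lower bounds

**Theorem 4 (Lower bound).** *Let $\chi=\min\{d,\kappa^2\}\cdot\min\{1,d^2\Delta/\varepsilon\}^2$. If $d$ is sufficiently large and $\chi\ge\ln^{36}d$, then*
$$\mathcal N\ge\frac{d^2\chi^2}{\ln^{84}d}.$$

The proof is in Appendix C. We have not tried to reduce the powers of the logarithm.

Here is the idea, with logarithms ignored. The oracle attaches to each query an affine function whose slope is still uncertain. This function can absorb about $d$ queries before it must produce a slightly lower descendant. The lowering pays for renewing a $1/d$ fraction of the uncertainty, so a line of descendants stays uncertain for $d\kappa^2$ generations.

After every $d^2$ queries, the oracle tilts recently renewed slopes along one common random direction. A line that runs out of generations has collected $\kappa^2$ tilts. This makes it low at the normalized sum of all the directions, even when there are $\kappa^4$ of them.

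The upper end of the noise interval in Theorem 1 cannot be raised by more than logarithmic factors.

**Proposition 1 (Larger noise).** *Let $\kappa\ge20$ and $2\le N\le e^{d/3200}$. If $\mathcal N<N$, then $\Delta=\mathcal O(\varepsilon\ln^2N/S)$.*

The quartic law also holds under the smoothness assumption of [1].

**Corollary 1 (Smooth case).** *Let $LR^2\ge d^3\varepsilon$ and $\Delta=10^{-5}\varepsilon/d^2$. For convex $L$-smooth functions with $\|\nabla f(0)\|\le LR$, the deterministic complexity of (1) on $B(R)$ is $\widetilde\Theta(d^4)$.*

These two statements are proved in Appendix D. Our bounds do not determine $\mathcal N$ when $\Delta$ is polynomially smaller than $\varepsilon/d^2$.

## References

[1] A. Bogdanov, A. Beznosikov. New aspects of black box conditional gradient: variance reduction and one point feedback. Preprint. Later version with A. Veprikov and V. Minashkin: arXiv:2409.10442.

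[2] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[3] V. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes* 59, 1996.

[4] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.

[5] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

[6] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

[7] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

[8] A. Gasnikov et al. The power of first-order smooth optimization for black-box non-smooth problems. ICML, 2022.

[9] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.

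[10] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing. COLT, 2015.

[11] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

[12] I. Bárány, Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.* 2, 1987.

[13] K. Asgari, M. Neely. Projection-free non-smooth convex programming. Preprint, 2022.

[14] S. Tarasov, L. Khachiyan, I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.* 37, 1988.

[15] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

# Appendix

## A Auxiliary Lemmas and Facts

### A.1 Classical facts

Let $\mu=N(0,I/d)$. A *random sign vector* is uniform on $\{\pm d^{-1/2}\}^d$.

- **Gaussian concentration.** A 1-Lipschitz function exceeds its $\mu$-mean by $t$ with probability at most $e^{-dt^2/2}$.
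- **Hoeffding.** Let $\theta_t$ be independent random sign vectors, $Z=\sum\omega_t\theta_t$ and $W^2=\sum\omega_t^2$. Then $\mathbb P(|\langle z,Z\rangle|>a\|z\|W)\le2e^{-da^2/2}$. Also $\mathbb Ee^{d\|Z\|^2/4W^2}\le2^{d/2}$, so $\mathbb P(\|Z\|>2W)\le e^{-d/2}$.
- **Prékopa.** Marginals of log-concave functions are log-concave.
- **Centerpoint theorem.** For a finite measure on $\mathbb R^d$, there is a point such that every closed half-space containing it has at least a $1/(d+1)$ fraction of the mass.
- **John.** If $P$ is in John position, there are at most $d(d+3)/2$ unit vectors $u_j$ and weights $c_j>0$ with $\langle x,u_j\rangle\le1$ on $P$, $\sum c_ju_j=0$ and $\sum c_ju_ju_j^\top=I$. In particular $\sum c_j=d$.

### A.2 Depth

For a compact convex set $K$, define the half-space depth
$$\operatorname{dep}_K(y)=\inf\{\mu(K\cap\mathcal H):\ \mathcal H\ni y\text{ a closed half-space}\}.$$
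It is continuous and quasi-concave, and it vanishes outside $K$.

**Lemma 2 (Move or trim).** *Let $\operatorname{dep}_K(y)>\tau>0$, let $E$ be a subspace and let $x\in\mathbb R^d$. There are $u\ge0$, a point $y'\in y+E^\perp$ and a compact convex $K'\subseteq K$ such that*

1. *$\operatorname{dep}_K(y')\ge\tau$ and $\langle y'-y,x\rangle=u$;*
2. *$\mu(K\setminus K')\le(d+1)\tau$, and $\langle\xi-y,x\rangle\le u$ for all $\xi\in K'\cap(y+E^\perp)$.*

*Proof.* The set $Y=\{\operatorname{dep}_K\ge\tau\}$ is compact and convex, and $y$ lies in its interior. Let $y'$ maximize $\langle\cdot-y,x\rangle$ on $Y\cap(y+E^\perp)$, and let $u$ be the maximum.

By Hahn–Banach, there is $x'\in x+E$ with $\langle\xi-y,x'\rangle\le u$ on all of $Y$. Put $K'=\{\xi\in K:\langle\xi-y,x'\rangle\le u\}$.

Suppose $\mu(K\setminus K')>(d+1)\tau$. Then for some $u'>u$ the set $\{\xi\in K:\langle\xi-y,x'\rangle\ge u'\}$ has mass at least $(d+1)\tau$. Its centerpoint belongs both to this set and to $Y$, which is impossible. □

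**Lemma 3 (Wide sections).** *Let $\operatorname{dep}_K(y)\ge\tau\ge e^{-d/10^4}$ and $\dim E\le d/10^4$. Then $\|y\|\le\sqrt{2\ln(1/\tau)/d}$. For a random sign vector $\theta$, with probability at least $1-3e^{-d/200}$ there is $\zeta\perp E$ with $y+\zeta\in K$ and $\langle\zeta,\theta\rangle\le-1/4$.*

*Proof.* The half-space $\{\xi:\langle\xi-y,y\rangle\ge0\}$ has mass at most $e^{-d\|y\|^2/2}$. This gives the first claim, and so $\|y\|\le0.015$.

For $e\in E$, let $F(e)$ be the Gaussian measure in $E^\perp$ of the section $K_e=\{w\perp E:e+w\in K\}$. The function $F$ is upper semicontinuous and log-concave, so $\{F\ge\tau\}$ is closed and convex. It contains the projection $e_0$ of $y$ onto $E$. Otherwise $F<\tau$ on a half-space of $E$ containing $e_0$, contradicting the depth of $y$.

Write $\theta=\operatorname{sign}(\Gamma)/\sqrt d$ with $\Gamma\sim\mu$, and let $\Gamma'$ be the projection of $\Gamma$ onto $E^\perp$. Since $F(e_0)\ge\tau$, concentration gives $\mathbb E\operatorname{dist}(-\Gamma',K_{e_0})\le0.015$. Hence each of the inequalities
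$$\operatorname{dist}(-\Gamma',K_{e_0})\le0.115,\qquad\|\Gamma-\Gamma'\|\le0.11,\qquad\langle\Gamma,\theta\rangle=\|\Gamma\|_1/\sqrt d\ge0.69$$
fails with probability at most $e^{-d/200}$.

When all three hold, take the point $w\in K_{e_0}$ nearest to $-\Gamma'$ and put $\zeta=e_0+w-y$. Then $\|\zeta+\Gamma\|\le0.24$, so $\langle\zeta,\theta\rangle\le-0.45$. □

### A.3 John position

**Lemma 4.** *Let $P$ be in John position and $d\ge2$.*

1. *$P\subseteq B(d)$, and there are $\mathcal O(d\ln d)$ vectors $b_i\in B(1)$ with $P\subseteq6d\operatorname{conv}\{\pm b_i\}$.*
2. *If $\|n\|=1$, every ellipsoid in $P\cap\{\langle n,x\rangle\le1/2\}$ has volume less than $e^{-1/100}\operatorname{vol}B(1)$.*

*Proof.* 1. For $x\in P$ we have $-x=\sum c_j(1-\langle x,u_j\rangle)u_j\in d\operatorname{conv}\{u_j\}$. In particular $\|x\|\le d$.

Sample $v_1,\dots,v_M$ independently, taking $u_j$ with probability $c_j/d$, and put $Z=\frac dM\sum v_iv_i^\top$. By the matrix Chernoff bound [15], $Z\succeq I/2$ except with probability $de^{-M/8d}$. By Bernstein's inequality, for each $j$ we have $\frac dM\sum_i\langle v_i,u_j\rangle\le1$ except with probability $e^{-3M/8d}$.

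Fix a sample of size $M=\mathcal O(d\ln d)$ with all these properties, and put $b_i=Z^{-1}v_i/2$. For $x\in P$,
$$x=\frac{2d}M\sum_i\langle x,v_i\rangle b_i,\qquad\frac dM\sum_i|\langle x,v_i\rangle|\le\frac dM\sum_i(2-\langle x,v_i\rangle)\le3d.$$

2. Let $z+TB(1)\subseteq P$, where $T\succ0$ has eigenvalues $\lambda_i$ and $\ln\det T\ge-0.01$. The numbers $s_j=1-\langle z,u_j\rangle-u_j^\top Tu_j$ are nonnegative, and
$$\sum_jc_js_j+\sum_i(\lambda_i-1-\ln\lambda_i)=-\ln\det T\le0.01.$$
Thus $\lambda_i\le1.2$, and in this range $\lambda-1-\ln\lambda\ge(\lambda-1)^2/3$. It follows that $\|T-I\|_F\le0.18$.

Next, $z=-\sum c_js_ju_j-\sum c_j\big(u_j^\top(T-I)u_j\big)u_j$ has norm at most $0.01+\|T-I\|_F$. Therefore $\langle n,z\rangle+\|Tn\|\ge0.63$, and the ellipsoid crosses the cut. □

## B Proofs of the upper bounds

*Proof of Lemma 1.* For every $h$,
$$\psi(h)-\psi(0)\le\gamma\big(G\|h\|-\tfrac12\|h\|^2+\tfrac12\eta^2\big)\le\gamma G^2.$$
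So there are at most $G^2/\eta^2$ moves, each found with at most $2d$ values. Since $\psi(h)\ge\psi(0)$ throughout, $\|h\|\le3G$.

At termination let $p=x+\gamma h$ and $g\in\partial f(p)$. The stopping rule gives
$$\pm\gamma\eta g_i\le f(p\pm\gamma\eta e_i)-f(p)\le\pm\gamma\eta h_i+2\gamma\eta^2.$$
Hence $\|g-h\|\le2\eta\sqrt d$. Finally, $f(y)\ge f(p)+\langle g,y-p\rangle\ge f(x)+\langle g,y-x\rangle-2G\|p-x\|$, and $\|p-x\|\le3G\gamma$. □

*Proof of Theorem 2.* Let $x^*$ be a minimizer and $z\in B(G)$. Telescoping the squared distances in Lines 5 and 6 gives
$$\sum_k\langle h^k-z^k,y^k-x^*\rangle\le4GD\sqrt T,\qquad\sum_k\langle z-z^k,s^k-y^k\rangle\le2GD\sqrt T.$$
Add these and use $\langle z^k,x^*-s^k\rangle\ge0$. With bars denoting averages,
$$\frac1T\sum_k\langle h^k,y^k-x^*\rangle+\langle z,\bar s-\bar y\rangle\le\frac\varepsilon2.$$
By Lemma 1, $\langle h^k,y^k-x^*\rangle\ge f(y^k)-f(x^*)-\varepsilon/2$. Maximizing over $z$, we obtain $f(\bar s)\le f(\bar y)+G\|\bar s-\bar y\|\le f(x^*)+\varepsilon$. □

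*Proof of Theorem 3.* Put $\varepsilon'=\varepsilon/4$, so that $\Delta\le\gamma^2\varepsilon'/4$. Consider one round.

By convexity, $f_\delta(p)\ge f_\delta(0)-2\Delta$ after Line 4, and moves only increase $f_\delta(p)$. Thus $\varepsilon'/2\le M\le GD+2\varepsilon'$. Each move multiplies $M$ by at least $1+\gamma^2$. So a round has $\mathcal O(d^2\ln(4GD/\varepsilon))$ moves, each costing $\mathcal O(d\ln d)$ values. This gives the count.

Let $p$ be the recorded point, $g\in\partial f(p)$ and $g_n=\langle g,n\rangle$. From $g_n/4\ge f(p)-f(0)$ we get $g_n\ge-16\Delta$ and $4M\le g_n+6\varepsilon'$. The stopping rule gives
$$\tfrac14\big(\gamma|\langle g,t_i\rangle|-\gamma^2g_n^+\big)\le\gamma^2M+2\Delta,\qquad\text{so}\qquad|\langle g-g_nn,b_i\rangle|\le\gamma(2g_n^++8\varepsilon').$$
By Lemma 4, every $x\in P$ with $\langle n,x\rangle\ge1/2$ satisfies
$$f(x)\ge f(p)+g_n\big(\langle n,x\rangle-\tfrac14\big)-\tfrac14g_n^+-\varepsilon'\ge f(p)-2\varepsilon'.$$

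Let $\alpha=\varepsilon/(4GD)$. By part 2 of Lemma 4, the largest volume of an inscribed ellipsoid ends below $\alpha^d$ times its initial value. So some point of $x^*+\alpha(Q-x^*)$ is cut off in some round. In that round $f(p)\le f(x^*)+3\varepsilon'$. Selecting by noisy values loses at most $2\Delta$ more. □

## C Proof of the lower bound

Throughout, $d$ is sufficiently large, and $o(1)$ is uniform in the other parameters.

### C.1 Parameters

Let $\ell=\ln d$, and let $m$ be the largest power of two not exceeding $d/\ell^6$. Fix $\nu\in(0,1]$ and an integer $J$ with
$$\ell^2/\nu\le J\le\nu m. \tag{2}$$
Put
$$a=\frac{\ell}{\sqrt d},\qquad b=\lceil10\ell\rceil,\qquad\sigma=\frac1{8\ell},\qquad\beta=\frac\nu m,\qquad r_s=\frac{2\nu}{m^2}\Big(\frac32\Big)^{b-s},\qquad\tau_j=\frac{d^{-6j}}4.$$
Then $a^2m\le1$, $\beta\le1/J$ and $r_0\ge24$.

The game has $n$ *stages* of $N_0=\lfloor m^2/2b\rfloor$ queries each, where $n$ is the largest power of two not exceeding $(\nu J/\ell^2)^2$. Let $N=nN_0\le d^4$.

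**Proposition 2.** *For $R=2$, $\varepsilon=1/10$, $G=20\sqrt{J/\nu}$ and $\Delta=2\nu/m^2$, we have $\mathcal N\ge N$.*

*Proof of Theorem 4, given Proposition 2.* Take
$$\nu=\min\{1,m^2\Delta/(20\varepsilon)\},\qquad J=\lfloor\nu\min\{m,(\kappa/400)^2\}\rfloor.$$
Then $\nu\ge\ell^{-13}\min\{1,d^2\Delta/\varepsilon\}$ and $\nu J\ge\chi/(2\ell^{33})\ge\ell^2$, so (2) holds. By scaling and monotonicity, $\mathcal N\ge N\ge d^2\chi^2/\ell^{84}$. □

At the end of stage $t$ the oracle draws an independent random sign vector $\theta_t$. Let $[t]$ be the largest power of two dividing $t$, and define
$$\omega_t=\frac{128\ell}J\sqrt{[t]},\qquad\Theta_t=\sum_{u\le t}\omega_u\theta_u,\qquad W(t,t')^2=\sum_{t<u\le t'}\omega_u^2.$$
Suppose $t^*$ maximizes $[\cdot]$ on $(t,t']$. For each power of two $p\le[t^*]$, this interval contains at most $[t^*]/p$ integers $u$ with $[u]=p$. Since $\log_2n+1\le4\ell$,
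$$W(t,t')\le2\sqrt\ell\,\omega_{t^*}. \tag{3}$$
Put $n_1=\max\{1,n/m\}$. From (3),
$$W(0,n)\le\frac\nu6,\qquad W(t,t')\le\frac{\nu}{6\sqrt m}\quad\text{if }(t,t']\text{ contains no multiple of }n_1. \tag{4}$$

Until Section C.7, the queries $x_1,\dots,x_N$ lie in $B(6)$ and are chosen deterministically from the earlier answers $v_1,v_2,\dots$. The probability space is finite, so the oracle may make its other choices by any fixed rule that uses only the past.

### C.2 Witnesses

A *witness* consists of:

- an affine function $A$ and a *generation* $k\ge0$;
- lists $X_1,\dots,X_b$ of at most $m$ vectors each;
- $m$ *cells* with indices $i=k+1,\dots,k+m$, where cell $i$ has a compact convex set $K_i\subseteq B(2)$, a center $y_i\in K_i$, a subspace $V_i$ and a weight $\alpha_i\in[1/2,1]$;
- a subspace $U$ and a *budget* $H\ge0$.

Level $s$ is *full* if $|X_s|=m$. A witness is *active* if $k<Jm$ and $H\ge\beta$. Otherwise it is *finished*, and it never changes again.

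Let $E_0=\{0\}$ and $E_s=\operatorname{span}(X_1\cup\dots\cup X_s)$. The uncertainty in the slope is measured by
$$w_s(x)=\frac1m\sum_i\alpha_i\max\{\langle\xi-y_i,x\rangle:\ \xi\in K_i,\ \xi-y_i\perp V_i+E_s\}.$$
Every term of this sum is nonnegative. Room for future cells is reserved by the *guard*
$$\Phi(x)=\Big(2J-\frac km\Big)\varphi_H\big(\operatorname{dist}(x,U)\big),$$
where
$$\varphi_H(\rho)=\max\big(\{0\}\cup\{\lambda\rho-c(\lambda):\lambda\ge0,\ c(\lambda)\le H\}\big),\qquad c(\lambda)=\frac\beta2\Big(1+\frac{\lambda^2}{a^2}\Big).$$
We will use
$$c(\lambda)\ge\beta\lambda/a,\qquad\varphi_H(\rho)\ge a\rho-\beta\quad\text{when }H\ge\beta. \tag{5}$$

The game starts with one witness, the *root*. It has $A=0$, $k=0$, empty lists, $K_i=B(2)$, $y_i=0$, $\alpha_i=1$, $V_i=U=\{0\}$ and $H=2/J$. Each query creates one more witness and is called its *site*.

After $q$ queries the following invariants hold.

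**(I1)** For all $l\le q$, every active witness satisfies
$$A(x_l)+\Phi(x_l)+w_s(x_l)\le v_l+r_s\qquad(0\le s\le b),$$
and every finished witness satisfies $A(x_l)\le v_l+r_b$.

**(I2)** The witness with site $x_l$ satisfies $A(x_l)=v_l$.

**(I3)** In an active witness, $\operatorname{dep}_{K_i}(y_i)\ge(1-\frac q{2N})\,\tau_{k+m-i}$.

### C.3 Answering a query

Let $x$ be the new query.

**Bids.** For each active witness, cell $i$ and level $s\ge1$, apply Lemma 2 to $K_i$, $y_i$, $V_i+E_s$ and $\tau=\tau_{k+m-i+1}$. Call the results $u_{i,s}$, $y_{i,s}$ and $K_{i,s}$, and put $u_s=\frac1m\sum_i\alpha_iu_{i,s}$.

The witness makes the *flat bid* $A(x)+\Phi(x)$. For each full level $s$, it also bids $A(x)+\Phi(x)+u_s-r_s$. A finished witness bids $A(x)$. The answer $v$ is the highest bid. The root always has $A=0$, so $v\ge0$.

**Update of the existing active witnesses.** Replace $K_i$ by $\bigcap_sK_{i,s}$. This removes mass at most $b(d+1)\tau_{k+m-i+1}\le\tau_{k+m-i}/2N$, so (I3) persists. Now $w_s(x)\le u_s$ for $s\ge1$, and $w_0(x)\le24\le r_0$.

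If $A(x)+\Phi(x)+u_s>v+r_s$ for some $s$, take the least such $s$. This level is not full, because $v$ is the highest bid. Append $x$ to $X_s$. Then $w_{s'}(x)=0$ for all $s'\ge s$.

Thus (I1) holds at $x$. It persists at the earlier queries, since no $w_s$ has increased.

**The new witness.** If a finished witness won, copy it. If a flat bid won, copy the updated winner and apply Step 2 below. If a bid of level $s$ won, copy the winner as it was *before* its update and apply Steps 1–3.

*Step 1 (Move).* Set
$$A\leftarrow A+\frac1m\sum_i\alpha_i\langle y_{i,s}-y_i,\cdot\rangle-r_s,\qquad y_i\leftarrow y_{i,s},\qquad V_i\leftarrow V_i+\mathbb Rx.$$
Empty the lists $X_s,\dots,X_b$. If $s<b$, put the former contents of $X_s$ into $X_{s+1}$. Now $A(x)+\Phi(x)=v$, and $w_{s'}(x)=0$ for all $s'$.

The new $E_{s'}$ equals the old $E_{s''}$, where
$$s''=s'\ \text{ if }s'<s,\qquad s''=s-1\ \text{ if }s'=s,\qquad s''=s\ \text{ if }s'>s.$$
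Since $s''\le s$, each center has moved within its old section of level $s''$. So the new $A+w_{s'}$ is at most the old $A+w_{s''}-r_s$. In all three cases $r_{s''}-r_s\le r_{s'}-\beta/m$. Hence, at every earlier query,
$$A(x_l)+\Phi(x_l)+w_{s'}(x_l)\le v_l+r_{s'}-\beta/m. \tag{6}$$

*Step 2 (Guard step).* If $\Phi(x)=0$, do nothing. Otherwise let $e$ be the unit vector along the projection of $x$ onto $U^\perp$, and let $\lambda$ attain $\varphi_H(\operatorname{dist}(x,U))$. Set
$$A\leftarrow A+\Big(2J-\frac km\Big)\big(\lambda\langle e,\cdot\rangle-c(\lambda)\big),\qquad U\leftarrow U+\mathbb Re,\qquad H\leftarrow H-c(\lambda).$$
Now $A(x)=v$ and $\Phi(x)=0$, which gives (I2).

The function $A+\Phi$ has not increased at any point $y$. To see this, let $\rho$ and $\rho'$ be the distances from $y$ to the old and the new $U$, so that $\rho^2=\langle e,y\rangle^2+\rho'^2$. Write $H$ for the old budget. Clearly $\lambda\langle e,y\rangle-c(\lambda)\le\varphi_H(\rho)$. If $c(\lambda')\le H-c(\lambda)$, then $\lambda''=\sqrt{\lambda^2+\lambda'^2}$ satisfies $c(\lambda'')\le c(\lambda)+c(\lambda')\le H$, and
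$$\lambda\langle e,y\rangle-c(\lambda)+\lambda'\rho'-c(\lambda')\le\lambda''\rho-c(\lambda'')\le\varphi_H(\rho).$$
If the new budget is below $\beta$, the witness is finished and Step 3 is skipped.

*Step 3 (Renewal).* Every change of the slope of $A$ made through cell $i$, in Step 1 or in Section C.4, has the form $\frac1m(\text{vector})$. Let $p_i$ be the sum of these vectors, including inherited ones. For a set $I$ of indices put $P_I=\frac1m\sum_{i\in I}p_i$, and let $Z_j=P_{((j-1)m,\,jm]}$.

Retire the oldest cell, keeping its contribution to $A$, and increase $k$ by one. Add a cell of index $k+m$ with center $0$, weight $1$ and
$$K=\{\xi\in B(2):|\langle\xi,x_l^\perp\rangle|\le a\|x_l^\perp\|\text{ for all queries }x_l\text{ so far}\},$$
$$V=U+\operatorname{span}\big(x,\ \Theta_t,\ Z_1,\dots,Z_{\lfloor k/m\rfloor}\big).$$
Here $x_l^\perp$ is the projection of $x_l$ onto $U^\perp$. The number $t$ counts the completed stages and is called the *birth time* of the cell.

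The set $K$ is symmetric, and $\mu(K)\ge1-e^{-d/2}-2Ne^{-\ell^2/2}\ge1/2$. So its center has depth at least $\tau_0$. Together with part 1 of Lemma 2, this gives (I3).

The new cell adds at most $\frac am\|x_l^\perp\|$ to $w_{s'}(x_l)$. The increase of $k$ lowers $\Phi(x_l)$ by $\frac1m\varphi_H(\|x_l^\perp\|)$. By (5), the net increase is at most $\beta/m$. So (6) gives (I1).

### C.4 The end of a stage

At the end of stage $t$, draw $\theta_t$. If $n_1$ divides $t$, add $\Theta_t$ to the subspace $U$ of every active witness. This only lowers $\Phi$.

In every active witness, consider each cell of index $i>m$, with birth time $t_0$. *Tilt* it if $[t]>[u]$ for all $t_0<u<t$. To do so, use Lemma 3 to find $\zeta$ with
$$y_i+\zeta\in K_i,\qquad\langle\zeta,\theta_t\rangle\le-\tfrac14,\qquad\zeta\perp V_i+E_b+\operatorname{span}(\text{site},\Theta_{t-1}). \tag{7}$$
Then set $A\leftarrow A+\frac\sigma m\langle\zeta,\cdot\rangle$ and $\alpha_i\leftarrow\alpha_i-\sigma$. If no such $\zeta$ exists, the game is aborted.

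The point $y_i+\zeta$ is admissible in the maximum that defines each $w_s$. So $A+w_s$ does not increase, and (I1) persists. Orthogonality to the site preserves (I2). A cell is tilted at most $\log_2n+1\le4\ell$ times, so $\alpha_i\ge1/2$. The root has no cell of index above $m$ and is never tilted.

We check the hypotheses of Lemma 3. Each guard step costs at least $\beta/2$, so $\dim U\le m+4/(J\beta)\le2m$. Hence $\dim V_i\le2m+2+J+m$. Also $\dim E_b\le bm$. The subspace in (7) therefore has dimension $\mathcal O(d/\ell^5)$.

Every center that occurs has depth at least $\tau_m/2\ge e^{-7d/\ell^5}$. So Lemma 3 applies, and it also gives
$$\|y_i\|\le\vartheta:=4\ell^{-5/2}. \tag{8}$$

### C.5 Histories

The *history* of a witness consists of its own states, preceded by the history of the witness it was copied from, up to the moment of copying.

**Lemma 5.** *In any history:*

1. *every retired cell of index above $m$ has been tilted;*
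2. *$\|P_I\|^2\le12|I|/m$ for every dyadic interval $I=(j2^h,(j+1)2^h]$ of indices;*
3. *$A(0)\le0$ and $\|\nabla A\|\le9\sqrt{J/\nu}$.*

*Proof.* 1. The quantity $\sum_s(b+1-s)|X_s|$ lies in $[0,b^2m]$. It rises by at most $b$ per query and falls by at least $m$ in each Step 1. Between the birth and the retirement of the cell there are $m$ such steps. So at least $m(m-b^2)/b\ge N_0$ queries pass, and a stage ends. The cell is tilted at the first stage end after its birth.

2. Let $\zeta^{(1)},\zeta^{(2)},\dots$ be the tilts of cell $i$, made when its centers were $y^{(1)},y^{(2)},\dots$. By induction,
$$p_i=\alpha_iy_i+\sigma\sum_j\big(y^{(j)}+\zeta^{(j)}\big). \tag{9}$$
This is a convex combination of points of $B(2)$, so $\|p_i\|\le2$. That proves the claim when $|I|\le m$.

The vector $p_i$ is orthogonal to the subspace $V$ given to the cell at birth. Hence $Z_j\perp Z_{j'}$ whenever $j'\ge j+2$. A sum of $h$ consecutive vectors $Z_j$ thus has squared norm at most $12h$. Since $m$ is a power of two, this covers $|I|>m$.

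3. Only negative constants are ever added to $A$. As in part 2, the cells contribute a vector of norm at most $\sqrt{12(J+1)}$ to $\nabla A$. The directions of the guard steps are mutually orthogonal, and $\sum c(\lambda)\le2/J$. So their contribution has squared norm at most $4J^2\sum\lambda^2\le16Ja^2/\beta\le16J/\nu$. □

### C.6 The value at $\Theta_n$

Just before $\theta_{t+1}$ is drawn, collect from the histories of all existing witnesses the tilts $\zeta$, the guard directions $e$, and the current sums $P_I$ over dyadic intervals. Call this set $\mathcal V_t$. It has at most $d^{10}$ elements and is independent of $\theta_{t+1},\dots,\theta_n$.

By Lemma 3, Hoeffding's inequality and a union bound, with probability $1-o(1)$ the game is not aborted and, for all $t<t'$ and $z\in\mathcal V_t$,
$$\|\Theta_{t'}-\Theta_t\|\le2W(t,t'),\qquad|\langle z,\Theta_{t'}-\Theta_t\rangle|\le a\|z\|W(t,t'). \tag{10}$$
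Fix such an outcome.

**Lemma 6.** *After stage $n$, every witness satisfies $A(\Theta_n)\le o(1)$. Every finished witness satisfies $A(\Theta_n)\le-\frac12+o(1)$.*

*Proof.* We drop the negative constants $-r_s$ and estimate the other contributions to $A(\Theta_n)$.

*Guard steps.* Consider a guard step made after $t$ completed stages. Let $t'\le t$ be the last multiple of $n_1$. Then $e\perp\Theta_{t'}$. By (4) and (10),
$$\langle e,\Theta_n\rangle\le2W(t',t)+aW(t,n)\le\frac{\nu}{2\sqrt m}\le\frac\beta{2a}.$$
By (5), this step contributes at most $-Jc(\lambda)/2$. So all guard steps together contribute at most $-\frac J2(\frac2J-H)$.

*Cells, during their lifetime.* Let $t_i$ be the number of completed stages when cell $i$ was retired or the witness finished, whichever came first. Put $t_i=n$ if neither happened. The sequence $t_i$ is nondecreasing.

For $i\le m$, the vector $p_i$ is a center. By (4), (8) and (10), $\langle p_i,\Theta_{t_i}\rangle\le\vartheta$.

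Now let $i>m$, with birth time $t_0$. If $t_i=t_0$, then $\langle p_i,\Theta_{t_i}\rangle=0$. Otherwise let $t^*$ be the time of the last tilt. It maximizes $[\cdot]$ on $(t_0,t_i]$. Put $W=W(t_0,t_i)$.

By (9), $p_i=\bar y+\sigma\sum_j\zeta^{(j)}$, where $\|\bar y\|\le\vartheta$ and $\bar y\perp\Theta_{t_0}$. So $\langle\bar y,\Theta_{t_i}\rangle\le2\vartheta W$. For a tilt made at time $u$, (7) and (10) give
$$\langle\zeta,\Theta_{t_i}\rangle\le-\omega_u/4+4aW.$$
There are at most $1/(2\sigma)$ tilts. Using (3),
$$\langle p_i,\Theta_{t_i}\rangle\le-\frac{\sigma\omega_{t^*}}4+(2\vartheta+2a)\,2\sqrt\ell\,\omega_{t^*}\le-\frac{\sigma\omega_{t^*}}8\le-\frac2J.$$
By part 1 of Lemma 5, this bound holds for all $m<i\le k$. Therefore
$$\frac1m\sum_i\langle p_i,\Theta_{t_i}\rangle\le\vartheta-\frac{2(k-m)_+}{Jm}.$$

*Cells, after their lifetime.* Put $t_{k+m+1}=n$. The remaining contribution is
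$$\Sigma=\frac1m\sum_i\langle p_i,\Theta_n-\Theta_{t_i}\rangle=\sum_{j=1}^{k+m}\langle P_{(0,j]},\Theta_{t_{j+1}}-\Theta_{t_j}\rangle.$$
As in the Rademacher–Menshov argument, split $(0,j]$ into dyadic intervals by the binary expansion of $j$. An interval $I$ that is used occurs exactly for $\max I\le j<\max I+|I|$. Hence
$$\Sigma=\sum_I\langle P_I,\Theta_{t'_I}-\Theta_{t_I}\rangle,\qquad t_I=t_{\max I},$$
where intervals $I$ of the same length have disjoint time intervals $(t_I,t'_I]$.

All cells in $I$ stop changing before $\theta_{t_I+1}$ is drawn. So $P_I\in\mathcal V_{t_I}$ whenever $t_I<n$. There are at most $4\ell$ lengths. For each length, apply (10), part 2 of Lemma 5 and Cauchy–Schwarz. This gives
$$\Sigma\le4\ell a\sqrt{12(J+1)}\,W(0,n)=\mathcal O(1/\ell).$$

Adding the three estimates,
$$A(\Theta_n)\le o(1)-\frac{2(k-m)_+}{Jm}-\frac J2\Big(\frac2J-H\Big).$$
A finished witness has $k=Jm$ or $H<\beta\le1/J$. Both claims follow. □

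### C.7 The hard function

*Proof of Proposition 2.* Draw one more random sign vector $\theta_*$. With probability $1-o(1)$, both of the following hold.

- Every witness satisfies $|\langle\nabla A,\theta_*\rangle|\le a\|\nabla A\|$. This is $o(1)$ by (2) and Lemma 5.
- Every cell $i$ of every active witness other than the root has a vector $\zeta_i$ satisfying (7), with $\theta_*$ and $\Theta_n$ in place of $\theta_t$ and $\Theta_{t-1}$.

Fix such a $\theta_*$ and discard the root. In each active witness, replace $A$ by $A+\frac1m\sum_i\alpha_i\langle\zeta_i,\cdot\rangle$. The new function is at most the old $A+w_b$, and its value at the site is unchanged.

Let $f_0$ be the maximum of the affine functions of all $N$ witnesses. By (I1) and (I2),
$$0\le v_l\le f_0(x_l)\le v_l+\Delta\qquad(l\le N). \tag{11}$$
By Lemma 5, $f_0(0)\le0$, and $f_0$ is Lipschitz with constant $G_0=10\sqrt{J/\nu}$.

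The point $x^\circ=\Theta_n+\theta_*$ lies in $B(2)$. The last replacement lowered each active witness by at least $1/8$ at this point. So Lemma 6 gives
$$f_0(x^\circ)\le-\tfrac18+o(1)<-\tfrac1{10}.$$

Now take any deterministic method that makes fewer than $N$ queries in $\mathbb R^d$. We may assume that it never repeats a query. Put $F(x)=2G_0(\|x\|-3)$.

Pass each query $x\in B(6)$ to the game, and return $\max\{v,F(x)\}$. To any other query return $F(x)$. Then pass the output $\hat x\in B(2)$ to the game, and fill the remaining rounds with the query $0$.

The function $f=\max\{f_0,F\}$ is convex and $2G_0$-Lipschitz, and it equals $F$ outside $B(6)$. By (11), every returned value is within $\Delta$ of $f$. So the run is valid for $f$ and a fixed noise function that satisfies Assumption 2. But $f(\hat x)\ge0$, while $f(x^\circ)<-1/10$. The method fails. □

## D Proofs of Proposition 1 and Corollary 1

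*Proof of Proposition 1.* Normalize $R=\varepsilon=1$, so that $G=\kappa$. Let $\beta=\sqrt{8\ln N/d}\le1/20$ and $\Lambda=\min\{\kappa/2,1/\beta\}\ge10$. Answer every query by
$$F(x)=\max_{\|z\|\le\Lambda}\big\{\langle z,x\rangle-16\|z\|^2/\Lambda^2\big\}\ge0.$$
Let $x_1,\dots,x_N$ include all queries and the output. Let $z_j$ be the maximizer at $x_j$, which is a multiple of $x_j$. Put $A_j(y)=\langle z_j,y\rangle-16\|z_j\|^2/\Lambda^2$. By Hoeffding's inequality, there is a unit vector $\theta$ with $|\langle\theta,y\rangle|\le\beta\|y\|$ for every $y$ of the form $x_j$ or $x_l-x_j$.

If $\|z_j\|\ge\Lambda/2$, then $A_j(\theta)\le-3$, and we keep $A_j$.

Otherwise $x_j=32z_j/\Lambda^2$, so $\|x_j\|\le1.6$. Taking $z=z_j+4\beta(x_l-x_j)/\|x_l-x_j\|$ in the definition of $F$ gives
$$F(x_l)\ge A_j(x_l)+4\beta\|x_l-x_j\|-256\beta^2/\Lambda^2.$$
In this case replace $A_j$ by $A_j-4\langle\theta,\cdot-x_j\rangle$, whose value at $\theta$ is below $-2$.

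The maximum $f$ of the resulting functions is $\kappa$-Lipschitz. It satisfies $f(\theta)<-2$ and $0\le f(x_l)-F(x_l)\le256\beta^2/\Lambda^2$ for all $l$. So the method fails unless $\Delta<256\beta^2/\Lambda^2=\mathcal O(\ln^2N/S)$. □

*Proof of Corollary 1.* The proof of Theorem 3 uses the Lipschitz condition only on $Q$. There it holds with $G=2LR$, which gives the upper bound.

For the lower bound, let $f$ be convex and Lipschitz with constant $G=\sqrt{L\Delta}\le LR$. Its Moreau envelope $\min_y\{f(y)+\frac L2\|x-y\|^2\}$ is convex, $L$-smooth and $G$-Lipschitz. It differs from $f$ by at most $G^2/2L=\Delta/2$.

So a method for the smooth class minimizes $f$ to accuracy $2\varepsilon$ from values with noise $\Delta/2$. For this problem $\kappa^2=L\Delta R^2/(4\varepsilon^2)=\Omega(d)$ and $\chi=\Omega(d)$. Theorem 4 gives $\widetilde\Omega(d^4)$ evaluations. □
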